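\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\ff}{{\mathbb F}_2}
\newcommand{\kk}{{\mathbb K}}
\newcommand{\ee}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\qed}{\mbox{\rule{1.6mm}{4.3mm}}}

\begin{document}
\title{\bf Stability and sharpness of the weight bound\\ for weakly self--dual codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roychowdhury and Vatan proved that a binary weakly self--dual code of even length $n$ has at
most $2^{\frac12H_2(w/n)n}$ words of weight $w<n/2$. We show how far this bound can be
improved. Let $r$ be the number of dimensions that the code lacks to contain a direct sum of
$n/2$ repetition codes. At each fixed relative weight in $(0,\frac12)$, the weight enumerator
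inequality behind the bound is off by a factor $2^{\Theta(r)}$. Hence a family of codes attains
the exponent of the bound there if and only if $r=o(n)$.

We then prescribe an even minimum distance $d\geq6$, with $d/n$ small, and take $w$ even with
$w/n$ bounded away from $0$ and $\frac12$. The largest possible number of words of weight $w$
is $\binom{n/2}{w/2}2^{-\rho+O(d\log\log(n/d))}$, where $\rho=\Theta(d\log(n/d))$ is the least
redundancy of a linear code of length $n/2$ and distance $d/2$. Self--dual codes attain this
estimate. For fixed $d$, the maximum over weakly self--dual codes has the exact order
$n^{-\lfloor(d-2)/4\rfloor}\binom{n/2}{w/2}$.
\end{abstract}

\section{Background}

Let $C$ be a binary linear code of even length $n=2m$, with weight distribution
$(A_0,A_1,\ldots,A_n)$. It is called weakly self--dual, or self--orthogonal, if
$C\subseteq C^\perp$. A typical self--dual code has about $2^{-m}\binom nw$ words of even
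weight $w$, up to a constant factor, and one would like to know by how much a particular code
can exceed this.

Krasikov and Litsyn \cite{KL} showed that a doubly--even self--dual code with minimum distance
$\delta n$ satisfies
\begin{equation}
 A_w\leq 2^{\left(H_2(\frac wn)-\frac12+o(1)\right)n}
\label{kl}
\end{equation}
when $\frac wn$ lies in a certain interval around $\frac12$. Here $H_2$ is the binary entropy
function. The interval shrinks to a point as $\delta\to0$.

Roychowdhury and Vatan \cite{RV} gave a bound for all weakly self--dual codes and all weights
below $\frac n2$. Put
\[ \Phi_C(\alpha)=\sum_{j=0}^{m}A_{2j}\,\alpha^j(1-\alpha)^{m-j},\qquad 0<\alpha<\tfrac12 . \]
With $\lambda=\frac{\alpha}{1-\alpha}$, their inequality
$\sum_jA_{2j}\lambda^j\leq(1+\lambda)^m$ reads
\begin{equation}
 \Phi_C(\alpha)\leq1 .
\label{rv1}
\end{equation}
The choice $\alpha=\frac wn$ gives
\begin{equation}
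 A_w\leq 2^{\frac12H_2(\frac wn)n},\qquad 0<w<\frac n2 .
\label{rv2}
\end{equation}
(Their second bound comes from another choice of $\alpha$, and is implied by (\ref{rv2}).)

Split the coordinates into $m$ pairs, and let $P$ consist of the vectors that are constant on
every pair. We call such a $P$ a {\em pair code}. It is self--dual, has
$A_w=\binom{m}{w/2}$ for even $w$, and gives equality in (\ref{rv1}). Frankl and Tokushige
\cite{FT} proved that pair codes maximize $A_w$ when $n$ is large in terms of $w$, and
Cherkashin and Prozorov \cite{CP} proved this for $n>10w^7$. Kominers \cite{Kom} recently gave
another proof of (\ref{rv1}) for self--dual codes, and showed that only pair codes give
equality. These results do not say which codes come within a subexponential factor of
(\ref{rv2}), or how much (\ref{rv2}) improves when light words are forbidden.

In this paper we answer the first question at every fixed relative weight in $(0,\frac12)$,
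and the second for small relative distance. Define
\[ r(C)=m-\max_P\,\dim(C\cap P),\qquad
   \kappa(\alpha)=\max\left\{1-2\alpha,\ 2\sqrt{\alpha(1-\alpha)}\right\}, \]
where $P$ runs over the pair codes. Note that $2^{-1/2}\leq\kappa(\alpha)<1$ for
$0<\alpha<\frac12$. We prove in Theorem~\ref{main1} that every weakly self--dual code satisfies
\begin{equation}
 2^{-r(C)}\ \leq\ \Phi_C(\alpha)\ \leq\ \kappa(\alpha)^{r(C)/13}.
\label{new1}
\end{equation}
For self--dual codes the constant $\frac1{13}$ becomes $\frac1{10}$, and it cannot be
made larger than $\frac12$.

Next, let $M(n,d,w)$ be the largest value of $A_w$ over weakly self--dual codes of length $n$
and minimum distance at least $d$. Let $\rho(j,h)$ be the least redundancy of a linear code of
length $j$ and minimum distance at least $h$. Suppose that $d\geq6$ and $w$ are even, that
$\varepsilon\leq\frac wn\leq\frac12-\varepsilon$, and that $\frac dn$ is small in terms of
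$\varepsilon$. We prove in Theorem~\ref{main2} that
\begin{equation}
 M(n,d,w)=\binom{n/2}{w/2}\,2^{-\rho(n/2,\,d/2)+O(d\log\log(n/d))}.
\label{new2}
\end{equation}
The lower bound is attained by self--dual codes, which can be taken doubly--even if $8\mid n$
and $4\mid w$. For fixed $d$ we get
\begin{equation}
 M(n,d,w)=\Theta\left(n^{-\lfloor(d-2)/4\rfloor}\binom{n/2}{w/2}\right).
\label{new3}
\end{equation}

Let us compare these results with the earlier ones. The upper bound in (\ref{new1}) is a
stability version of the equality case in \cite{Kom}, with linear dependence on $r(C)$ and no
dependence on $n$. It improves (\ref{rv2}) exponentially, at a fixed relative weight, for every
family with $r(C)=\Omega(n)$, and the lower bound shows that no other family admits such an
improvement. By (\ref{new3}), the bound (\ref{rv2}) is too large by a factor of order exactly
$n^{1/2+\lfloor(d-2)/4\rfloor}$ when $d\geq 6$ is fixed. For $d=\delta n$ with $\delta$ small,
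(\ref{new2}) applies at weights where (\ref{kl}) is not available, and shows that the
exponent in (\ref{rv2}) drops by $\Theta(\delta\log\frac1\delta)$. Finding the leading constant
in this drop as $\delta\to0$ is equivalent to finding the leading constant in the redundancy
of the best linear codes, which lies between the Hamming and Gilbert--Varshamov values. We
claim no improvement on (\ref{kl}) inside its interval.

\section{Products of codewords}

Our method relates $\Phi_C$ to the probability that the coordinatewise product of two random
codewords is again a codeword. In this section we bound that probability in terms of $r(C)$.

We identify a binary vector $x$ with its support, and write $|x|$ for its weight. The all--one
vector is $\one$. Over any field, $x*y$ is the coordinatewise product, and $S*T$ is the span of
the products $x*y$ with $x\in S$ and $y\in T$. The subcode of $C$ supported in a set $a$ is
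$C_a$. The symbol $\ee$ denotes a uniform average. We write $\kk$ for the algebraic closure
of $\ff$, and $C_\kk$ for the $\kk$--span of a binary code $C$.

Throughout this section $C$ is self--dual of length $n=2m$, so $\one\in C$. For $a\in C_\kk$
consider the symmetric bilinear form
\[ Q_a(x,y)=\sum_{j=1}^na_jx_jy_j,\qquad x,y\in C_\kk, \]
and let $\rk(a)$ be its rank.

\begin{lm}
For $a\in C$, the subcode $N_a=\{b\in C: a*b\in C\}$ has dimension $m-\rk(a)$, and
$\rk(a)=|a|-2\dim C_a$.
\label{rank}
\end{lm}

{\bf Proof.}
Since $C=C^\perp$, the radical of $Q_a$ on $C$ is $N_a$, and $N_a=C_a\oplus C_{a+\one}$. The
projection of $C$ on the set $a$ has kernel $C_{a+\one}$, and its image is the dual of $C_a$
in $\ff^a$. Thus $m-\dim C_{a+\one}=|a|-\dim C_a$, and the formula follows. \qed

\medskip
The next lemma is a weak form of Kneser's theorem for codes, due to Mirandola and Z\'emor
\cite{MZ}. We include the usual proof. Lin and Z\'emor \cite{LZ} have applied that theorem to
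divisible set families.

\begin{lm}
Let $S,T\subseteq\kk^n$ be subspaces containing $\one$. There are a subalgebra
$R$ of $\kk^n$ containing $\one$ and a subspace $V$ such that
\[ T\subseteq V\subseteq S*T,\qquad R*V=V,\qquad \dim R+\dim V\geq\dim S+\dim T . \]
\label{kneser}
\end{lm}

{\bf Proof.}
We use induction on $\dim S$. Since $\kk$ is infinite and $\one\in T$, the vectors of $T$
without zero coordinates span $T$. If $f*S\subseteq T$ for every such vector $f$, then
$S*T=T$. In this case take $V=T$, and let $R$ be the algebra generated by $S$.

Otherwise choose such an $f$ with $f*S\not\subseteq T$, and put $S'=S\cap(f^{-1}*T)$ and
$T'=T+f*S$. Both contain $\one$. Moreover $\dim S'<\dim S$,
$\dim S'+\dim T'=\dim S+\dim T$, $T\subseteq T'$, and $S'*T'\subseteq S*T$. Apply the induction
hypothesis to $S'$ and $T'$. \qed

\medskip
The following two lemmas borrow from the proofs that the slice rank of a trilinear form is
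linear in its analytic rank \cite{AKZ,CM,Lam}. In particular, the choice of subspace in
Lemma~\ref{prob} is that of Lampert \cite{Lam}, who credits Moshkovitz and Zhu \cite{MoZ}.
Identity (\ref{fl}) is an argument of Flanders \cite{Fl}. A stability theorem for set families
in which {\em all} triple intersections are even was proved by Sudakov and Vieira \cite{SV}.

\begin{lm}
For every subcode $U\subseteq C$ containing $\one$ we have
\[ r(C)\leq m-\dim U+4\,\ee_{a\in U}\rk(a). \]
\label{struct}
\end{lm}

{\bf Proof.}
Let $g$ be the maximum of $\rk(a)$ over $a\in U_\kk$. We first show that
\begin{equation}
 g\leq2\,\ee_{a\in U}\rk(a).
\label{generic}
\end{equation}
In binary bases of $U$ and $C$, the matrix of $Q_a$ has entries that are linear forms in the
coordinates of $a$. Some $g\times g$ minor $f$ of it is a nonzero polynomial of degree $g$.
At a point $a\in U$, constant row operations make at least $g-\rk(a)$ rows of the corresponding
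submatrix vanish, so $f$ vanishes at $a$ with multiplicity at least $g-\rk(a)$. By the
Schwartz--Zippel lemma with multiplicities \cite{DKSS}, a nonzero polynomial of degree $g$ in
$k$ variables has average multiplicity at most $g/2$ on $\ff^k$. This gives (\ref{generic}).

Choose $a_0\in U_\kk$ of rank $g$, and let $N\subseteq C_\kk$ be the radical of $Q_{a_0}$. Then
$\dim N=m-g$. Also $\one\in N$, since $Q_{a_0}(\one,y)=a_0\cdot y=0$. We claim that
\begin{equation}
 Q_u(x,y)=0\qquad\mbox{for all }u\in U_\kk\mbox{ and }x,y\in N .
\label{fl}
\end{equation}
Let $b_1,\ldots,b_g$ span a complement of $N$ in $C_\kk$. The matrix of $Q_{a_0+\xi u}$ with rows
indexed by $b_1,\ldots,b_g,x$ and columns indexed by $b_1,\ldots,b_g,y$ is singular for every
$\xi\in\kk$. The coefficient of $\xi$ in its determinant is
$Q_u(x,y)\det\big(Q_{a_0}(b_i,b_j)\big)$, and the last determinant is not zero. This proves
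(\ref{fl}), which says that $U_\kk*N$ is orthogonal to $N$.

Apply Lemma~\ref{kneser} with $S=U_\kk$ and $T=N$. Then $V$ is orthogonal to $N$. Since
$R*V=V$, it is also orthogonal to $N'=R*N$, and so $\dim V+\dim N'\leq n$. The space $N'$
contains both $R$ and $N$. Therefore
\begin{eqnarray*}
 \dim(R\cap N)&\geq&\dim R+\dim N-\dim N'\ \geq\ \dim R+\dim V+\dim N-n\\
 &\geq&\dim U+2\dim N-n\ =\ \dim U-2g .
\end{eqnarray*}

As a subalgebra of $\kk^n$ containing $\one$, the space $R$ is spanned by the indicator vectors of
the blocks of a partition of the coordinates. These vectors lie in $R*V=V$, because $\one\in V$.
So they are orthogonal to $\one\in N$, and every block has even size. Splitting the blocks
into pairs gives a pair code $P$ with $R\subseteq P_\kk$. Hence
\[ \dim(C\cap P)=\dim(C_\kk\cap P_\kk)\geq\dim U-2g, \]
and the lemma follows from (\ref{generic}). \qed

\begin{lm}
For independent uniform $a,b\in C$ we have
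\[ \Pr[a*b\in C]=\ee_{a\in C}\,2^{-\rk(a)}\leq2^{-r(C)/5}. \]
\label{prob}
\end{lm}

{\bf Proof.}
The equality follows from Lemma~\ref{rank}. Denote the common value by $2^{-K}$, and let
$Z=\{(a,b)\in C\times C:a*b\in C\}$. For a uniform element of $Z$, the first entry equals a given
$a$ with probability $2^{K-m-\rk(a)}$. So $\ee_Z\,2^{\rk(a)}=2^K$, and Jensen's inequality gives
$\ee_Z\rk(a)\leq K$. By symmetry, $\ee_Z\rk(b)\leq K$. Given $b$, the entry $a$ is uniform in
$N_b$. Hence some $b\in C$ satisfies
\[ \rk(b)+4\,\ee_{a\in N_b}\rk(a)\leq5K . \]
Lemma~\ref{struct} with $U=N_b$ now gives $r(C)\leq5K$. \qed

\section{Bounds for weights}

We begin with a version of (\ref{rv1}) that takes the dimension into account. The use of two
information sets is as in \cite{Kom}.

\begin{lm}
Let $B$ be a weakly self--dual code of any length $l$ and dimension $k$. Let $x,y\geq0$ and
$x^2+y^2=1$. Then every coset $B'$ of $B$ satisfies
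\[ \sum_{c\in B'}x^{l-|c|}y^{|c|}\leq\max\{x,y\}^{l-2k}. \]
\label{info}
\end{lm}

{\bf Proof.}
Let $I$ be an information set of $B$. Its complement is an information set of
$B^\perp\supseteq B$, so it contains an information set $I'$ of $B$. In each term, the
coordinates outside $I\cup I'$ contribute a factor of at most $\max\{x,y\}^{l-2k}$. As $c$ runs
over $B'$, its restrictions to $I$ and to $I'$ each run once over $\ff^k$. By the
Cauchy--Schwarz inequality, the sum of the remaining factors is at most $(x^2+y^2)^k=1$. \qed

\begin{lm}
If $C$ is self--dual and $0<\alpha<\frac12$, then
\[ \Phi_C(\alpha)^2\leq\ee_{a\in C}\,\kappa(\alpha)^{\rk(a)}. \]
\label{square}
\end{lm}

{\bf Proof.}
The map $c\mapsto|c|/2\bmod2$ is linear on $C$. So the set $S$ of vectors $s$ with
$s\cdot c\equiv|c|/2\pmod2$ for all $c\in C$ is a coset of $C$. It is the shadow of Conway and
Sloane \cite{CS}. The average $\ee_{s\in S}(-1)^{s\cdot c}$ equals $\ii^{|c|}$ for $c\in C$, and
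is zero for $c\notin C$. Expanding the product $\prod_j(\cos\theta_j+\ii(-1)^{s_j}\sin\theta_j)$,
we find that for all real $\theta_1,\ldots,\theta_n$
\begin{equation}
 \ee_{s\in S}\exp\Big(\ii\sum_j(-1)^{s_j}\theta_j\Big)
 =\sum_{c\in C}\ \prod_{j\in c}\sin\theta_j\prod_{j\notin c}\cos\theta_j .
\label{shadow}
\end{equation}

Write $\alpha=\sin^2\theta$ with $0<\theta<\frac\pi4$, so that
$\kappa(\alpha)=\max\{\cos2\theta,\sin2\theta\}$. When all $\theta_j$ equal $\theta$, the right
side of (\ref{shadow}) is $\Phi_C(\alpha)$. Multiply the left side by its complex conjugate, and
write the two shadow vectors as $s$ and $s+a$ with $a\in C$. This gives
\begin{eqnarray*}
 \Phi_C(\alpha)^2&=&\ee_{a\in C}\,\ee_{s\in S}\exp\Big(2\ii\theta\sum_{j\in a}(-1)^{s_j}\Big)\\
 &=&\ee_{a\in C}\sum_{c\in C_a}(\cos2\theta)^{|a|-|c|}(\sin2\theta)^{|c|}.
\end{eqnarray*}
The second line is (\ref{shadow}) with $\theta_j=2\theta$ on $a$ and $\theta_j=0$ elsewhere. Now
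$C_a$ is a weakly self--dual code of length $|a|$. By Lemmas~\ref{info} and \ref{rank}, the
inner sum is at most $\kappa(\alpha)^{|a|-2\dim C_a}=\kappa(\alpha)^{\rk(a)}$. \qed

\medskip
For a code $D\subseteq\ff^m$, we call $\{(x,x):x\in D\}$ the {\em double} of $D$. Up to the
order of the coordinates, the subcodes of pair codes are exactly the doubles.

\begin{theo}
Let $C$ be a weakly self--dual code of length $n=2m$, and let $r=r(C)$. For $0<\alpha<\frac12$
we have
\begin{equation}
 2^{-r}\leq\Phi_C(\alpha)\leq\kappa(\alpha)^{r/13}.
\label{t1}
\end{equation}
In particular,
\begin{equation}
 A_w\leq\kappa\left(\tfrac wn\right)^{r/13}\,2^{\frac12H_2(\frac wn)n},\qquad0<w<\frac n2 .
\label{t2}
\end{equation}
If $C$ is self--dual, $13$ may be replaced by $10$. In the other direction, for each
$0<\alpha<\frac12$ there is an integer $0\leq v\leq m$ with
\begin{equation}
 |v-\alpha m|\leq\sqrt{m(r+2)}\qquad\mbox{and}\qquad A_{2v}\geq2^{-r-1}\binom mv .
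\label{t3}
\end{equation}
\label{main1}
\end{theo}

{\bf Proof.}
Put $\kappa=\kappa(\alpha)$, and first let $C$ be self--dual. Write $\kappa=2^{-\eta}$, where
$0<\eta\leq\frac12$. Lemma~\ref{square}, the concavity of $x^\eta$, and Lemma~\ref{prob} give
\[ \Phi_C(\alpha)^2\leq\left(\ee_{a\in C}\,2^{-\rk(a)}\right)^\eta\leq\kappa^{r/5}. \]

Now let $C$ have dimension $m-k$, and extend it to a self--dual code $\hat C$. Then
$r(\hat C)\geq r-k$, so $\Phi_C(\alpha)^{10}\leq\Phi_{\hat C}(\alpha)^{10}\leq\kappa^{r-k}$.
On the other hand, Lemma~\ref{info} gives $\Phi_C(\alpha)\leq(1-\alpha)^k$, and
\[ 1-\alpha\leq\frac{1+\kappa}2\leq\kappa^{2/5}. \]
The last inequality holds at $\kappa=2^{-1/2}$ and at $\kappa=1$, and in between by concavity.
Thus $\Phi_C(\alpha)^{5/2}\leq\kappa^k$. Multiplying the two estimates yields
$\Phi_C(\alpha)^{25/2}\leq\kappa^r$, which proves the upper bound in (\ref{t1}). Keeping one term
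of $\Phi_C(\frac wn)$ gives (\ref{t2}).

For the lower bounds, note that $C$ contains the double of a code $D\subseteq\ff^m$ of
redundancy $r$. Let $X\in\ff^m$ have independent entries, each equal to $1$ with probability
$\alpha$. By the MacWilliams identity,
\[ \Phi_C(\alpha)\geq\Pr[X\in D]=2^{-r}\sum_{u\in D^\perp}(1-2\alpha)^{|u|}\geq2^{-r}. \]
By Hoeffding's inequality, $|X|$ differs from $\alpha m$ by more than $\sqrt{m(r+2)}$ with
probability at most $2\exp(-2r-4)<2^{-r-1}$. So for some $v$ in the remaining range, $D$ contains
at least a fraction $2^{-r-1}$ of the vectors of weight $v$. This is (\ref{t3}). \qed

\medskip
Inequalities (\ref{t2}) and (\ref{t3}) have the following immediate consequence.

\begin{cor}
Fix $0<\alpha<\frac12$, and consider weakly self--dual codes $C_n$ of even lengths $n\to\infty$.
There are weights $w=(\alpha+o(1))n$ with $A_w(C_n)=2^{(\frac12H_2(\alpha)-o(1))n}$ if and only
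if $r(C_n)=o(n)$. In particular, a family that attains the exponent in (\ref{rv2}) at one
relative weight in $(0,\frac12)$ attains it at all of them.
\end{cor}

We do not know the best constant in place of $\frac1{10}$, but it is at most $\frac12$ for every
$\alpha$. Indeed, let $C$ be self--dual and $\alpha=\sin^2\theta$. The zero word gives
$\Phi_C(\alpha)\geq\cos^n\theta$. The MacWilliams identity shows that $\Phi_C(\sin^2\theta)$ is
unchanged under $\theta\mapsto\frac\pi4-\theta$. Since $\cos^4\theta\geq\cos2\theta$, it follows
that $\Phi_C(\alpha)\geq\kappa(\alpha)^{m/2}$.

It remains to find self--dual codes with $r(C)=(1-o(1))m$. There are at most $n^m$ pair codes.
Each has at most $4\cdot2^{(k-1)(m-k)}$ subcodes of dimension $k$ containing $\one$. Such a
subcode lies in a fraction $\prod_{i=m-k+1}^{m-1}(2^i+1)^{-1}$ of all self--dual codes
\cite[Ch.~19]{MS}. So a random self--dual code has $r(C)\leq m-k$ with probability at most
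$4n^m2^{-k(k-1)/2}$, which tends to zero for $k=\lceil2\sqrt{m\log_2n}\,\rceil$.

\section{Codes with a given minimum distance}

Fix $0<\varepsilon<\frac14$. In this section
\[ n=2m,\qquad d=2h\geq6,\qquad w=2v,\qquad
   \alpha=\frac wn\in\left[\varepsilon,\tfrac12-\varepsilon\right],\qquad
   \Lambda=\log_2\frac nd . \]
We assume that $\Lambda$ is large in terms of $\varepsilon$. Unless stated otherwise, implied
constants depend only on $\varepsilon$. By Stirling's formula,
$2^{mH_2(\alpha)}=\Theta\big(\sqrt m\binom mv\big)$.

Put $t=\lfloor\frac{h-1}2\rfloor=\lfloor\frac{d-2}4\rfloor$, so that $t\geq h/4$. Shortening and
direct sums show that $\rho(j,h)$ is nondecreasing and subadditive in $j$. The Hamming bound, the
Gilbert--Varshamov bound and the extended BCH codes \cite{MS} give, for $j\geq h$,
\begin{equation}
 \log_2\binom jt\leq\rho(j,h)\leq
 \min\left\{h\log_2\frac{3j}h,\ t\lceil\log_2(j+1)\rceil+1\right\}.
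\label{rho}
\end{equation}
We write $\rho=\rho(m,h)$. Thus $\frac14h\Lambda\leq\rho\leq2h\Lambda$.

We give the constructions first.

\begin{lm}
$M(n,d,w)\geq(\varepsilon/2)^h\,2^{-\rho}\binom mv$.
\label{low1}
\end{lm}

{\bf Proof.}
Take a code $D_0$ of length $m-h$, distance at least $h$ and redundancy at most $\rho$. Some coset
$x+D_0$ contains at least $2^{-\rho}\binom{m-h}{v-h}$ vectors of weight $v-h$. Let $D$ be spanned by
the words of $D_0$ followed by $h$ zeros, together with $x$ followed by $h$ ones. It has distance at
least $h$, and at least $2^{-\rho}\binom{m-h}{v-h}$ words of weight $v$. Since $h\leq v/2$, we have
$\binom{m-h}{v-h}\geq(\varepsilon/2)^h\binom mv$. The double of $D$ is the required code. \qed

\medskip
An arbitrary self--dual extension of this code may contain light words. To avoid them we need
control of the dual of $D$. Below, $d(D)$ is the minimum distance of $D$.

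\begin{lm}
Let $D\subseteq\ff^m$ be a code containing $\one$. Its double lies in a self--dual code $C$ with
$d(C)\geq\min\{2d(D),d(D^\perp)\}$. If $4\mid m$ and all weights in $D$ are even, then $C$ can be
taken doubly--even.
\label{extend}
\end{lm}

{\bf Proof.}
Let $z_1,\ldots,z_k$ be a basis of $D^\perp$. All $z_i$ have even weight. In the second case choose
$z_k=\one$. By linear independence, there are vectors $x_i$ such that, modulo $2$,
\[ x_i\cdot z_l=z_i\cdot z_l\quad(l<i),\qquad x_i\cdot z_i=|z_i|/2,\qquad
   x_i\cdot z_l=0\quad(l>i). \]
Put $c_i=(x_i,x_i+z_i)$. Then $c_i\cdot c_l=x_i\cdot z_l+x_l\cdot z_i+z_i\cdot z_l=0$ for all $i,l$,
and each $c_i$ is orthogonal to the double of $D$. So the $c_i$ and the double of $D$ span a
self--dual code $C$. If a word of $C$ is not in the double of $D$, the sum of its two halves is a
nonzero word of $D^\perp$. This gives the bound on $d(C)$.

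In the second case the double of $D$ is doubly--even, and $|c_k|=m$. For $i<k$ we have
$|c_i|=|z_i|+2|x_i\setminus z_i|$, where
$|x_i\setminus z_i|\equiv x_i\cdot\one+x_i\cdot z_i\equiv|z_i|/2\pmod2$. Thus $C$ is spanned by
pairwise orthogonal words with weights divisible by $4$. \qed

\begin{lm}
There is a self--dual code of length $n$ and distance at least $d$ with
\[ A_w\geq2^{-\rho-O(h\log\Lambda)}\binom mv . \]
If $8\mid n$ and $4\mid w$, it can be taken doubly--even.
\label{low2}
\end{lm}

{\bf Proof.}
Let $j=\lceil4h\Lambda\rceil<m$ and
$\ell=2+\lceil\log_2\sum_{i<h}\binom ji\rceil=O(h\log\Lambda)$. Take a $\rho\times(m-j)$ matrix
in which any $h-1$ columns are independent, and append $\ell$ zero rows to get a matrix $G$. Choose
a $(\rho+\ell)\times j$ matrix $Y$ uniformly subject to $Y\one=G\one$, and let $Y'$ consist of its
last $\ell$ rows. The code
\[ D_1=\{(x_0,x_1)\in\ff^{m-j}\times\ff^j:Gx_0=Yx_1\} \]
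contains $\one$. Call $Y$ {\em good} if the following two conditions hold.
\begin{itemize}
\item[(a)] $Y'y\neq0$ whenever $0<|y|<h$.
\item[(b)] $d\leq|aY|\leq j-d$ for every nonzero row vector $a$.
\end{itemize}
By (a) and the choice of $G$, a good $Y$ gives $d(D_1)\geq h$. By (b), it gives
$d(D_1^\perp+\langle\one\rangle)\geq d$.

Consider the vectors $x=(x_0,x_1)$ of weight $v$ with $h\leq|x_1|\leq j-h$. For a uniform vector of
weight $v$, the weight $|x_1|$ has mean $\alpha j$ and variance at most $j/4$, and we have
$h\leq\varepsilon j/2$. So by Chebyshev's inequality there are at least $\frac12\binom mv$ such vectors.

Fix one of them. As $x_1$ and $\one$ are independent, $\Pr[x\in D_1]=2^{-\rho-\ell}$. Condition
on this event. The rows of $Y$ are then independent, and each is uniform subject to given inner
products with $\one$ and $x_1$. A vector $y$ with $0<|y|<h$ is not in the span of $\one$ and $x_1$, so
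$Y'y=0$ has probability $2^{-\ell}$. Hence (a) fails with probability at most $\frac14$. For
$a\neq0$, the vector $aY$ is uniform on an affine subspace of codimension $2$. Hence (b) fails with
probability at most
\[ 2^{\rho+\ell}\cdot2^{3-j}\sum_{i<d}\binom ji\leq2^{-2h\Lambda+O(h\log\Lambda)}\leq\frac14 . \]
Thus, with probability at least $2^{-\rho-\ell-1}$, both $x\in D_1$ and $Y$ is good. Summing over
$x$, we find a good $Y$ for which $D_1$ has at least $2^{-\rho-\ell-2}\binom mv$ words of weight $v$.

Apply Lemma~\ref{extend} to $D_1$. If $8\mid n$ and $4\mid w$, apply it instead to the even weight
subcode of $D_1$. This subcode contains $\one$ and all words of weight $v$ in $D_1$, and its dual is
$D_1^\perp+\langle\one\rangle$. \qed

\medskip
We turn to the upper bound. Theorem~\ref{main1} loses a constant factor in the exponent. We use it
only to show that $r(C)$ is small, and then count directly. We need the base packing theorem of
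Edmonds \cite{Ed} in the following form: a linear code $E$ has $L$ pairwise disjoint information sets
if $|X|\geq L\dim E_X$ for every set $X$ of coordinates. For such a code of dimension $k$, H\"older's
inequality gives
\begin{equation}
 \sum_{u\in E}\gamma^{|u+u_0|}\leq(1+\gamma^L)^k
\label{holder}
\end{equation}
for $0<\gamma<1$ and every vector $u_0$. Indeed, discard the coordinates outside the $L$ sets, and
note that the restriction of $u+u_0$ to each set runs once over $\ff^k$.

\begin{lm}
Let $C$ be a weakly self--dual code of length $n$ and distance at least $d$. There is an integer
$0\leq j\leq m/2$ with $j=O(h\Lambda\log\Lambda)$ such that
\[ A_w\leq2^{-\rho(m-j,h)+O(h)}\binom mv . \]
\label{up}
\end{lm}

{\bf Proof.}
We may assume that $A_w\geq2^{-\rho}\binom mv$, since otherwise $j=0$ works. Then (\ref{t2}) gives
\[ r=r(C)=O(\rho+\log m)=O(h\Lambda). \]
Fix a pair code $P$ with $\dim(C\cap P)=m-r$, and number its pairs $1,\ldots,m$. Then $C\cap P$ is
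the double of a code $D$ with $d(D)\geq h$, and $E=D^\perp$ has dimension $r$.

Choose $\gamma=\gamma(\varepsilon)<1$ such that, for all $\alpha$ in our range,
\begin{equation}
 2\sqrt{\alpha(1-\alpha)}\leq\gamma^2\qquad\mbox{and}\qquad\sqrt{1-2\alpha(1-\alpha)}\leq\gamma^2 .
\label{gamma}
\end{equation}
Let $L=\lceil\log\Lambda/\log(1/\gamma)\rceil$, so that $r\gamma^L=O(h)$. Choose
$J\subseteq\{1,\ldots,m\}$ to maximize $L\dim E_J-|J|$, and let $I$ be its complement. Comparison with the
empty set shows that $j=|J|\leq Lr=O(h\Lambda\log\Lambda)$. Since $m=h2^\Lambda$, we have $j\leq m/2$.

Let $E'$ be the projection of $E$ on $I$, and let $r'=\dim E'\leq r$. For $X\subseteq I$ we have
$\dim E_{J\cup X}=\dim E_J+\dim E'_X$. So the choice of $J$ gives $|X|\geq L\dim E'_X$, and
(\ref{holder}) applies to $E'$. The dual $D'$ of $E'$ in $\ff^I$ is the shortened code $D_I$, which has
distance at least $h$. Hence
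\begin{equation}
 r'\geq\rho(m-j,h).
\label{rprime}
\end{equation}

For $c\in C$, let $\sigma(c)\in\ff^I$ list the sums of the two entries of $c$ on the pairs in $I$.
Let $\tau(c)\in\ff^{2j}$ be the restriction of $c$ to the pairs in $J$. The kernel of the map
$(\sigma,\tau)$ on $C$ is the double of $D'$. Since $c$ is orthogonal to this kernel, $\sigma(c)\in E'$.
The code $B=\tau(\ker\sigma)$ is weakly self--dual, because the pairs in $I$ contribute nothing to the
inner product of two words of $\ker\sigma$. For a given value of $\sigma$ on $C$, the values of $\tau$ form
a coset of $B$.

Consider a nonempty fiber $\{c\in C:\sigma(c)=u,\ \tau(c)=b\}$. On the pairs in $I$ its words have the form
$(x,x+u)$, where $x$ runs over a coset $x_0+D'$. Such a word has weight $|b|+|u|+2|x\setminus u|$. By
Poisson summation over $x_0+D'$, the sum of $z^{|c|}$ over the fiber equals
\begin{equation}
 z^{|b|}\,2^{-r'}\sum_{\substack{u'\in E'\\ u'\cap u=\emptyset}}(-1)^{u'\cdot x_0}
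 (2z)^{|u|}(1-z^2)^{|u'|}(1+z^2)^{|I|-|u|-|u'|}.
\label{fiber}
\end{equation}

Put $\lambda=\frac\alpha{1-\alpha}$ and $z^2=\lambda e^{\ii\phi}$. Then
\[ \frac{2|z|}{1+\lambda}=2\sqrt{\alpha(1-\alpha)},\qquad
   \frac{|1\pm z^2|^2}{(1+\lambda)^2}=1-2\alpha(1-\alpha)(1\mp\cos\phi). \]
Define
\[ \mu(\phi)=\max\left\{\gamma,\ \sqrt{1-\varepsilon(1-|\cos\phi|)}\right\}. \]
Both $|1+z^2|$ and $|1-z^2|$ are at most $(1+\lambda)\mu$. By (\ref{gamma}), the smaller of the two, and also
$2|z|$, are at most $(1+\lambda)\gamma\mu$. So each term of the sum in (\ref{fiber}) has modulus at most
\[ \big((1+\lambda)\mu\big)^{|I|}\,\gamma^{|u|}\,\gamma^{|u'+u_0|}, \]
where $u_0=0$ if $\cos\phi\geq0$, and $u_0=u+\one$ otherwise.

We now sum over $u'$ by (\ref{holder}), then over $b$, and finally over $u$ by (\ref{holder}) again. For the
sum over $b$, Lemma~\ref{info} shows that $\sum_b|z|^{|b|}\leq(1+\lambda)^j$ on each coset of $B$. The result is
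\[ \Big|\sum_{c\in C}z^{|c|}\Big|\leq(1+\lambda)^m\,2^{-r'}(1+\gamma^L)^{2r'}\mu(\phi)^{|I|}. \]
Here $(1+\gamma^L)^{2r'}=2^{O(h)}$. Since $|I|\geq m/2$, we have
$\int_0^{2\pi}\mu(\phi)^{|I|}\,d\phi=O(m^{-1/2})$. The sum over $C$ is a polynomial in $z^2$, so Cauchy's
formula gives
\[ A_w\leq\lambda^{-v}(1+\lambda)^m\,m^{-1/2}\,2^{-r'+O(h)}. \]
Finally $\lambda^{-v}(1+\lambda)^m=2^{mH_2(\alpha)}=O\big(\sqrt m\binom mv\big)$, and (\ref{rprime}) completes
the proof. \qed

\begin{theo}
For every $0<\varepsilon<\frac14$ there is a $\delta_0>0$ with the following property. Let $n,d,w$ be even,
with $6\leq d\leq\delta_0n$ and $\varepsilon\leq\frac wn\leq\frac12-\varepsilon$. Then
\begin{equation}
 \log_2M(n,d,w)=\log_2\binom{n/2}{w/2}-\rho\left(\frac n2,\frac d2\right)
 +O\left(d\log\log\frac nd\right),
\label{t4}
\end{equation}
where the implied constant depends only on $\varepsilon$. The same formula holds for the maximum over
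self--dual codes and, if $8\mid n$ and $4\mid w$, for the maximum over doubly--even self--dual codes.
Moreover,
\begin{equation}
 M(n,d,w)=\Theta\left(n^{-\lfloor(d-2)/4\rfloor}\binom{n/2}{w/2}\right),
\label{t5}
\end{equation}
where the implied constants depend only on $\varepsilon$ and $d$.
\label{main2}
\end{theo}

{\bf Proof.}
Lemma~\ref{low2} gives the lower bound in (\ref{t4}) for all three classes of codes. For the upper bound, take
$j$ as in Lemma~\ref{up}. By subadditivity and (\ref{rho}),
\[ \rho(m,h)-\rho(m-j,h)\leq\rho(j,h)=O(h\log\Lambda). \]
This proves (\ref{t4}).

Now let $d$ be fixed. Since $j\leq m/2$, (\ref{rho}) shows that both $\rho(m,h)$ and $\rho(m-j,h)$ equal
$t\log_2n+O(1)$. So (\ref{t5}) follows from Lemmas~\ref{low1} and \ref{up}. \qed

\end{document}
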